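# On the global convergence of Newton's method and its multi-step variants for evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step Newton methods with a frozen derivative are applied to evolution equations on a whole time interval $[0,T]$ at once. We study them from arbitrary initial guesses, keeping time continuous. For scalar reaction–diffusion equations with a polynomial reaction term, undamped Newton converges from every guess, on every compact interval on which the solution exists, if and only if the polynomial is not of odd degree at least three with positive leading coefficient. For every polynomial of even degree at least two, Newton's method is the only member of the parameterized multi-step family with this property. For a periodic Zakharov system, the iteration with one Jacobian, taken at zero, diverges on long intervals for every real parameter and every nonzero trigonometric polynomial datum with the acoustic field at rest. A sequence of parameters restores convergence for semilinear problems whose associated homotopy path is bounded.

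**Keywords:** Multi-step Newton's method; Frozen derivatives; Global convergence; Evolution equations

## 1. Introduction and review

An evolution problem

$$u_t=Au+f(u),\qquad u(0)=\varphi,\qquad 0\le t\le T, \tag{1}$$

can be regarded as one equation $F(u)=0$ for the whole trajectory. Space–time collocation and several time-parallel algorithms treat it in this way [1,2]. Factorizing the derivative is then expensive, so it is attractive to reuse each factorization.

Let $\theta\in\mathbb R\setminus\{0\}$, $m\ge1$, and let $u_0$ be an initial guess. Given $v=u_n$, compute

$$
\begin{aligned}
y_1&=v-F'(v)^{-1}F(v),\\
y_2&=v+(1+\theta-\theta^2)(y_1-v)-\theta^2F'(v)^{-1}F\big(v+\theta^{-1}(y_1-v)\big),\\
y_{j+1}&=y_j-F'(v)^{-1}F(y_j),\qquad j\ge2,
\end{aligned}\tag{2}
$$

and set $u_{n+1}=y_m$. For $m=1$ this is Newton's method. For $m\ge2$ it is the method of Ahmad, Tohidi and Carrasco [1], of order $m+1$, with their first two substeps merged. The value $\theta=1$ gives the classical frozen scheme [3]. We also consider the *single-Jacobian iteration*, in which $v=u_0$ and $j\to\infty$.

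Amat, Argyros, Busquier, Hernández-Verón and Yañez [4] gave local and semilocal convergence theorems for (2) and used an efficiency index to select $m$. Their motivating experiment, taken from [1], is a Zakharov system on the time interval $[0,1.3]$. As the number of steps increases, the error for $\theta=2$ falls below $10^{-10}$, while the error for $\theta=1$ passes $10^{127}$.

Local and semilocal theorems say little about such behavior. They require a good guess, and $\|F'(v)^{-1}\|$ may grow exponentially with $T$. This leaves three questions. Which members of the family converge from an arbitrary guess? What is lost by freezing the derivative? Can a choice of $\theta$ reach every time interval?

Several cases are known. If $f$ is globally Lipschitz, the classical estimate for successive approximations applies, and Wintner's growth condition [5] is the usual weakening of that hypothesis. For convex $f$, Newton's method is the quasilinearization of Bellman and Kalaba [6] and converges monotonically. Generalized quasilinearization [7] treats nonconvex terms by modifying the linearization. For explicit time discretizations, Newton's method terminates after at most as many iterations as there are time steps [8], a bound that is lost under refinement. Bounds independent of $T$ were recently obtained for a nonlinear Jacobi iteration under incremental stability [9]. That successive approximations can fail on long intervals is folklore. We know of no classification for the unmodified Newton method, and of no global results for (2) on these problems.

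Our main results, Theorems 1 and 2, concern scalar reaction–diffusion equations. For polynomial $f$ they give the following answers to the question of global convergence.

| Reaction term | $m=1$ | $m\ge2$, any $\theta$ |
|---|---|---|
| even degree $\ge2$ | yes | no |
| odd degree $\ge3$, negative leading coefficient | yes | not decided here |
| odd degree $\ge3$, positive leading coefficient | no | not decided here |

Thus the classification is complete for Newton's method. On the Fisher–KPP equation, for instance, Newton's method always converges. Every other member of the family diverges on long intervals when the datum is a constant in $(0,1/2)$ and is also used as the guess.

Section 5 treats the single-Jacobian iteration. For a periodic Zakharov system, no value of $\theta$ reaches every interval (Theorem 3). A sequence of parameters does so for semilinear problems with a bounded homotopy path (Theorem 4). In Section 6 we show that, in the second row of the table, the number of Newton iterations grows at most linearly with $T$, and that this is sharp for the Allen–Cahn equation.

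## 2. The convergence horizon

We use the following conditions.

$(a_1)$ $A$ generates a strongly continuous semigroup $S(t)$ on a real Banach space $X$.

$(a_2)$ $f:X\to X$ is $C^2$, and $f,f',f''$ are bounded on bounded sets.

$(a_3)$ Problem (1) has a mild solution $u^*$ on $[0,T]$.

On $C([0,T];X)$, with the supremum norm $\|\cdot\|_T$, put

$$F(u)(t)=u(t)-S(t)\varphi-\int_0^tS(t-s)f(u(s))\,ds .$$

The differential form of the problem gives the same iterates, because (2) is unchanged when $F$ is composed on the left with an invertible linear map. Define

$$\ell_v(w)=f(v)+f'(v)(w-v),\qquad R_v(d)=f(v+d)-\ell_v(v+d).$$

Let $K_vg$ be the mild solution of $z_t=Az+f'(v)z+g$, $z(0)=0$. This linear problem is always uniquely solvable, and $F'(v)$ is always invertible. The Newton iterate $y_1$ solves

$$w_t=Aw+\ell_v(w),\qquad w(0)=\varphi. \tag{3}$$

Expanding $F$ about $v$ gives $y-F'(v)^{-1}F(y)=y_1+K_vR_v(y-v)$ for every $y$. Hence

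$$
\begin{aligned}
y_2&=y_1+\theta^2K_vR_v\big((y_1-v)/\theta\big),\\
y_{j+1}&=y_1+K_vR_v(y_j-v)\qquad(j\ge2),\\
u^*&=y_1+K_vR_v(u^*-v).
\end{aligned}\tag{4}
$$

**Proposition 1.** *Assume $(a_1)$–$(a_3)$. If $\|u_n\|_T\le\rho$ for all $n$, then*

$$\|u_n-u^*\|_T\le2^{-2^{n-n_0}}\qquad(n\ge n_0). \tag{5}$$

*Here $n_0$ depends only on $f,m,\theta,T,\rho$ and on bounds for $\|u^*\|_T$ and $\sup_{t\le T}\|S(t)\|$. The single-Jacobian iteration also converges to $u^*$ whenever it is bounded.*

**Proof.** Gronwall's inequality gives $\|(K_vg)(t)\|\le C\int_0^t\|g(s)\|\,ds$. All stages $y_1,\dots,y_m$ are bounded, and $\|R_v(d)\|\le C\|d\|^2$ on bounded sets. Put $e_n(t)=\|u_n-u^*\|_t$. By (4) and induction on $j$,

$$\|y_j-v\|_t\le Ce_n(t),\qquad \|y_j-u^*\|_t\le C\int_0^te_n(s)^2\,ds .$$

So $e_{n+1}(t)\le C\int_0^te_n^2\le C'\int_0^te_n$. The second inequality gives $e_n(T)\le e_0(T)(C'T)^n/n!$. Once $\max\{1,CT\}\,e_n(T)\le1/2$, the first gives (5).

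For a bounded single-Jacobian iteration, (4) gives $\|y_{j+1}-u^*\|_t\le C\int_0^t\|y_j-u^*\|_s\,ds$ for $j\ge 2$, which again implies convergence. □

The values of an iterate on $[0,t]$ depend only on the guess on $[0,t]$. The times $T$ for which the method converges therefore form an interval, whose right endpoint we call the *horizon*. Beyond the horizon, and within the existence interval of $u^*$, the iterates are unbounded.

## 3. Global convergence analysis of Newton's method

In Sections 3, 4 and 6 we assume:

$(a_4)$ $X=C(D)$ with $D$ compact, the operators $S(t)$ are positive, $S(t)1=1$, and $f\in C^2(\mathbb R)$ acts pointwise.

This includes the heat equation with periodic or Neumann conditions, its standard finite-difference discretizations in space, and scalar ordinary differential equations.

We call a method *globally convergent for $f$* if it converges for every such $A$, every $\varphi$, every $T$ satisfying $(a_3)$, and every guess $u_0\in C([0,T];X)$. Our counterexamples do not depend on the space variable, so they apply to every $A$.

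**Lemma 1.** *Let $w$ solve (3) and let $b\in C^1[t_0,t_1]$ be a scalar function. If $w(t_0)\le b(t_0)$ and $\ell_{v(t,x)}(b(t))\le b'(t)$ on $[t_0,t_1]\times D$, then $w\le b$ there. The same holds with all inequalities reversed.*

**Proof.** The function $z=b-w$ solves $z_t=Az+f'(v)z+g$ with $g=b'-\ell_v(b)\ge0$. Choose $\lambda$ with $\lambda+f'(v)\ge0$, and write the integral equation for $z$ using the semigroup $e^{-\lambda t}S(t)$. Every term of its Neumann series is nonnegative. □

Define

$$L(r)=1+\max_{|s|\le r}|f'(s)|,\qquad \mu(r)=\min\{f'(r),f'(-r)\}.$$

Consider the following conditions, for some $M\ge2$.

$(h_1)$ Either $f''(s)\ge0$ for all $|s|\ge M$, or $f''(s)\le0$ for all $|s|\ge M$.

$(h_2)$ $sf''(s)\le0$ for $|s|\ge M$.

$(h_3)$ $\int_M^\infty dr/(rL(r))=\infty$.

$(h_4)$ $sf''(s)\ge0$ for $|s|\ge M$, $\mu(M)>0$, and $\int_M^\infty dr/(r\mu(r))<\infty$.

**Theorem 1.** *Assume $(a_4)$.*

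*(i) Under any one of $(h_1)$, $(h_2)$, $(h_3)$, Newton's method is globally convergent for $f$. Moreover, (5) holds with $n_0$ depending only on $f$, $T$ and bounds for $\|u^*\|_T$ and $\|u_0\|_T$. In particular, $n_0$ is independent of $A$.*

*(ii) Under $(h_4)$, let $\varphi=0$ and let $T>0$ be sufficiently small. Then $(a_3)$ holds, but $|u_n(T)|\ge Q^{2^n}$ for all $n$ whenever $u_0\equiv Q$ is a sufficiently large constant.*

**Proof.** For (i), it suffices by Proposition 1 to bound the iterates in terms of the stated quantities. We use the identity

$$\partial_v\ell_v(w)=f''(v)(w-v). \tag{6}$$

*Condition $(h_2)$.* Let $w\ge M$. By (6), the function $v\mapsto\ell_v(w)$ is nondecreasing on $(-\infty,-M]$ and nonincreasing on $[M,w]$. Its maximum over $v\le w$ is therefore attained in $[-M,M]$. With the symmetric argument for negative $w$, this gives a constant $c>0$ such that

$$\ell_v(w)\le cw\quad(w\ge M,\ v\le w),\qquad \ell_v(w)\ge cw\quad(w\le-M,\ v\ge w). \tag{7}$$

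Let $b(t)=\rho e^{ct}$ with $\rho=\max\{M,\|u_0\|_T,\|\varphi\|\}$. By Lemma 1, $|u_n|\le b$ implies $|u_{n+1}|\le b$.

*Condition $(h_3)$.* For $|v|\le|w|$ and $|w|\ge M$ we have $|\ell_v(w)|\le c|w|L(|w|)$. The same argument applies to the solution of $b'=cbL(b)$, $b(0)=\rho$, which exists for all time.

*Condition $(h_1)$.* After replacing $u$ by $-u$ if necessary, suppose that $f''\ge0$ for $|s|\ge M$. Put $B=\max\{M,\|u^*\|_T+2\}$. If $|w|\le B$, then (6) shows that the maximum of $\ell_v(w)$ over all real $v$ is attained in $[-B,B]$. If $w\le-B$, it shows that the minimum over $w\le v\le B$ is attained in $[-M,B]$. Hence there are $\Gamma,c>0$ with

$$\ell_v(w)\le\Gamma\quad(|w|\le B,\ v\in\mathbb R),\qquad \ell_v(w)\ge cw\quad(w\le-B,\ w\le v\le B). \tag{8}$$

We advance through time in steps of length $1/\Gamma$. Suppose that $|u_n-u^*|\le1$ on $[0,\tau]$ for all $n\ge n_\tau\ge1$. This holds for $\tau=0$ with $n_\tau=1$. Put $\tau'=\min\{T,\tau+1/\Gamma\}$.

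Apply Lemma 1 with $b(t)=B-1+\Gamma(t-\tau)$. The first estimate in (8) holds for every value of the preceding iterate, so $u_n\le B$ on $[0,\tau']$ for all $n\ge n_\tau$.

Each Newton step maps bounded sets to bounded sets, with bounds independent of $A$. Thus the iterates $u_0,\dots,u_{n_\tau}$ are bounded by some $\rho\ge B$ depending only on the stated quantities. The second estimate in (8) and Lemma 1 now give, by induction on $n\ge n_\tau$,

$$-\rho e^{ct}\le u_n\le B\quad\text{on }[0,\tau'].$$

Proposition 1 supplies $n_{\tau'}$. After $\lceil\Gamma T\rceil$ such steps we reach $T$, which proves (i).

*Condition $(h_4)$.* The function $\mu$ is nondecreasing on $[M,\infty)$ and tends to infinity. By (6), $\ell_v(2)\to-\infty$ as $v\to+\infty$, and $\ell_v(-2)\to+\infty$ as $v\to-\infty$. After enlarging $M$, we therefore have

$$-\varepsilon\ell_v(w)\ge f'(v)(2-\varepsilon w)\qquad(\varepsilon=\pm1,\ \varepsilon v\ge M,\ w\in\mathbb R). \tag{9}$$

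Choose $T$ so small that $T|\ell_v(w)|<1$ for $|v|\le M$, $|w|\le1$. In particular, the solution exists on $[0,T]$.

Say that $v$ has property $P(Q,\tau)$, where $Q\ge M$ and $\tau\le T$, if there are a sign $\varepsilon$ and a time $s\le\tau$ such that

$$|v|\le M\text{ on }[0,s),\qquad \varepsilon v\ge M\text{ on }[s,T],\qquad \varepsilon v\ge Q\text{ on }[\tau,T].$$

Let $w$ be the Newton iterate of such a $v$. Then $|w|\le1$ on $[0,s]$. By (9), $z=2-\varepsilon w$ satisfies $z(s)\ge1$ and $z'\ge f'(v)z$ on $[s,T]$. So $z$ increases on $[s,T]$, and $z(t)\ge e^{\mu(Q)(t-\tau)}$ on $[\tau,T]$. Since $Q^3\ge Q^2+2$, the function $w$ has property $P(Q^2,\tau')$, with the opposite sign, where

$$\tau'=\tau+\frac{3\log Q}{\mu(Q)}\le\tau+6\int_{\sqrt Q}^{Q}\frac{dr}{r\mu(r)},$$

provided that $\tau'\le T$. Here we take $\sqrt Q\ge M$.

The guess $u_0\equiv Q$ has property $P(Q,0)$. The successive increments of $\tau$ sum to at most $6\int_{\sqrt Q}^\infty dr/(r\mu(r))$, which is less than $T$ for large $Q$. This proves (ii). □

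**Corollary 1.** *Under $(a_4)$, Newton's method is globally convergent for a real polynomial $f$ if and only if $f$ is not of odd degree at least three with positive leading coefficient. If $f$ is an odd $C^2$ function that is convex near $+\infty$, Newton's method is globally convergent for $f$ if and only if $(h_3)$ holds.*

**Proof.** Polynomials of degree at most one satisfy $(h_3)$, and those of even degree satisfy $(h_1)$. The remaining ones satisfy $(h_2)$ or $(h_4)$, according to the sign of the leading coefficient. For the second assertion, either $f'$ is bounded and $(h_3)$ holds, or $L=1+\mu$ for large arguments. In the latter case exactly one of $(h_3)$ and $(h_4)$ holds for large $M$. □

## 4. Divergence analysis of the multi-step method

Suppose that $f$ has even degree and positive leading coefficient. A large positive guess produces a very negative Newton iterate. There $f'$ is negative, and Newton's method recovers. A frozen step instead sends the iterate back to large positive values, and the growth repeats.

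**Theorem 2.** *Assume $(a_4)$, and let $m\ge2$ and $\theta\in\mathbb R\setminus\{0\}$.*

*(i) If $f$ is a polynomial of even degree $p\ge2$, method (2) is not globally convergent for $f$.*

*(ii) Let $f(u)=u(1-u)$ and $u_0\equiv\varphi\equiv a\in(0,1/2)$. The solution exists for all time, but method (2) diverges for all sufficiently large $T$.*

*In both cases the divergent orbit satisfies $\|u_n\|_T\ge Q_n-1$ for $n\ge1$, where $Q_{n+1}=\exp(Q_n^{1/4})$ and $Q_n\to\infty$.*

We first introduce some estimates and parameters. Assume that the leading coefficient is positive and that all functions are independent of the space variable. We have

$$R_v(d)=d^2\int_0^1(1-s)f''(v+sd)\,ds .$$

The contribution of the leading term of $f$ to this integral is homogeneous of degree $p-2$ and positive for $(v,d)\neq(0,0)$. Consequently there are $c,C>0$ and $M\ge0$ such that

$$R_v(d)\ge0\quad(|v|+|d|\ge M),\qquad R_v(d)\ge c|d|^p-C\quad(v,d\in\mathbb R). \tag{10}$$

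For $p=2$ we can take $M=0$.

Set $\gamma_1=2$, $\gamma_{j+1}=p\gamma_j+2$ and $\gamma=\gamma_m$. Say that $v$ has property $E(Q)$ if there is $t_1\in[Q^{-1/2},T]$ such that

$$v\ge Q\ \text{ on }[t_1-Q^{-1/2},t_1],\qquad |v|\le Q^\gamma\ \text{ on }[0,t_1].$$

**Lemma 2.** *Suppose that $M\le|u^*|\le U$ on $[0,T]$. There is $Q_*$, depending only on $f,m,\theta,U$, with the following property. If $Q\ge Q_*(1+T)^4$ and $v$ has $E(Q)$, then $y_m$ has $E(Q')$, where $Q'=\exp(Q^{1/4})\ge2Q$.*

**Proof.** All constants depend only on $f,m,\theta,U$. We repeatedly use that $Q'$ exceeds every fixed power of $Q$ when $Q_*$ is large.

Put $W=u^*-y_1$ and $r=R_v(u^*-v)$. By (4) and (10),

$$W'=f'(v)W+r,\qquad W(0)=0,\qquad r\ge0,\qquad W\ge0 .$$

Since $f'$ has degree $p-1$, (10) also gives $f'(v)\le r+c_1-1$ for some $c_1\ge1$. Therefore $\Xi=e^{c_1t}(1+W)$ satisfies $\Xi'\ge f'(v)\Xi+1$, and so

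$$0\le K_v1\le e^{c_1T}(1+W). \tag{11}$$

On $[t_1-Q^{-1/2},t_1]$, both $f'(v)$ and $r$ are at least $cQ$. Hence $1+W(t_1)\ge\exp(cQ^{1/2})>1+Q'$. Let $t_2\le t_1$ be the first time at which $W=Q'$.

On $[0,t_2]$, both $|f'(v)|$ and $r$ are at most $\Lambda=Q^{\gamma p+1}$, so $|W'|\le2\Lambda Q'$. With $h=1/(4\Lambda)$ we obtain

$$t_2\ge2h,\qquad W\ge Q'/2\ \text{ on }[t_2-h,t_2]. \tag{12}$$

The assumption $Q\ge Q_*(1+T)^4$ gives $e^{c_1T}\le Q'^{1/4}$. Thus, on $[0,t_2]$,

$$K_v1\le2Q'^{5/4},\qquad |y_1|\le2Q',\qquad |v|\le Q'/6. \tag{13}$$

By (4), $y_{j+1}=y_1+K_vg_j$. Since $p$ is even and $\theta$ is real, (10) gives for every $j\ge1$, including the step containing $\theta$,

$$c|y_j-v|^p-C\le g_j\le C(1+|v|+|y_j|)^p .$$

The operator $K_v$ has the positive kernel $\exp\int_s^tf'(v)$. The bounds on $g_j$ and (13) therefore give, by induction,

$$|y_j|\le Q'^{\gamma_j}\ \text{ on }[0,t_2],\qquad 1\le j\le m. \tag{14}$$

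For the lower bound, put $h_j=2^{1-j}h$ and suppose that $|y_j|\ge Q'/3$ on $[t_2-h_j,t_2]$. This holds for $j=1$ by (12). Then $g_j+C\ge cQ'^p$ on this interval, and $g_j+C\ge0$ everywhere. The kernel of $K_v$ is at least $1/2$ when $0\le t-s\le h$ and $t\le t_2$. For $t\in[t_2-h_{j+1},t_2]$ we get

$$
\begin{aligned}
y_{j+1}(t)&=y_1(t)+K_v(g_j+C)(t)-C\,(K_v1)(t)\\
&\ge-2Q'+\tfrac c2h_{j+1}Q'^p-2CQ'^{5/4}\ \ge\ Q'.
\end{aligned}
$$

The last step uses $p\ge2$ and the fact that $1/h_{j+1}$ is bounded by a fixed power of $Q$.

Since $m\ge2$, it follows that $y_m\ge Q'$ on $[t_2-h_m,t_2]$. Finally $h_m\ge Q'^{-1/2}$, which together with (14) proves $E(Q')$. □

**Proof of Theorem 2.** For (i), replace $u$ by $-u$ if necessary. Take $\varphi=M+1$, and choose $T$ so small that $u^*$ exists and satisfies $u^*\ge M$ on $[0,T]$. A large constant guess $u_0\equiv Q$ has property $E(Q)$, and Lemma 2 applies at every cycle.

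For (ii), replace $u$ by $1-u$. The reaction term becomes $u^2-u$, the datum and guess become $b=1-a$, and $0\le u^*\le1$ for all time. Put $\lambda=2b-1>0$. Since $R_v(d)=d^2$, the parameter $\theta$ cancels in (4). In the first cycle,

$$y_1-b=\frac{b^2-b}{\lambda}(e^{\lambda t}-1),\qquad y_{j+1}=y_1+\int_0^te^{\lambda(t-s)}(y_j(s)-b)^2\,ds .$$

By induction, $y_j(t)\sim c_j\exp(2^{j-1}\lambda t)$ as $t\to\infty$, with $c_j>0$ for $j\ge2$. For large $T$, the function $u_1=y_m$ therefore has property $E(Q)$ with $t_1=T$ and $Q=c\exp(2^{m-1}\lambda T)$. This $Q$ eventually exceeds $Q_*(1+T)^4$, where $Q_*$ does not depend on $T$. Lemma 2 applies at every later cycle. □

## 5. Analysis of the single-Jacobian iteration

The test problem of [1,4] is the generalized Zakharov system

$$i\psi_t+\psi_{xx}+2w\psi-2|\psi|^2\psi=0,\qquad w_{tt}-w_{xx}+(|\psi|^2)_{xx}=0. \tag{15}$$

We impose $2\pi$-periodicity in $x$, take $\psi(0)=\varphi$ and $w(0)=w_t(0)=0$, and freeze the derivative at the zero guess. The results below concern this periodic problem, not the particular boundary data of that experiment.

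The algebra leading to (4) shows that $\psi_1=e^{it\partial_x^2}\varphi$, $w_1=0$, and

$$(i\partial_t+\partial_x^2)\psi_{j+1}=g_j,\qquad(\partial_t^2-\partial_x^2)w_{j+1}=-(|\psi_j|^2)_{xx}, \tag{16}$$

with the given initial data, where

$$g_1=2\theta^{-1}|\psi_1|^2\psi_1,\qquad g_j=2|\psi_j|^2\psi_j-2w_j\psi_j\quad(j\ge2).$$

So $\theta$ only rescales the first cubic correction. In Theorem 3 and its proof, $\|\cdot\|$ is the supremum norm over $x$ and $t\in[0,T]$.

**Theorem 3.** *Let $\theta\in\mathbb R\setminus\{0\}$.*

*(i) For every nonzero trigonometric polynomial $\varphi$ and all sufficiently large $T$, the norms $\|\psi_j\|$ tend to infinity at least doubly exponentially.*

*(ii) If $\varphi\equiv a>0$, the solution $\psi=ae^{-2ia^2t}$, $w=0$ is global. Nevertheless, the same divergence occurs whenever $T\ge6/a^2$, whatever the value of $\theta$.*

**Proof.** (i) Let $N_1\ge1$ bound the degree of $\varphi$. Then $\psi_j$ and $w_j$ have degree at most $N_j=3^{j-1}N_1$ in $x$. Take $T\ge1$ and put

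$$M_j=\|\psi_j\|,\qquad k_j=N_j^2+\|\partial_t\psi_j\|/M_j .$$

With the normalized measure on the circle, (16) gives

$$\frac d{dt}\int\psi_2\overline{\psi_1}=-\frac{2i}{\theta}\int|\psi_1|^4,\qquad \int|\psi_1|^4\ge\Big(\int|\varphi|^2\Big)^2 .$$

Hence $M_2\ge cT$, with $c>0$ independent of $T$. The quantity $M_1$ is bounded independently of $T$. So is $k_2$, by (16) and Bernstein's inequality [10], which bounds the norm of $\partial_x^2$ on degree $N$ by $N^2$.

The Fourier coefficients of $w_j$ are

$$\widehat w_j(t,l)=l\int_0^t\sin(l(t-s))\,\widehat{|\psi_{j-1}|^2}(s,l)\,ds .$$

Consequently

$$\|w_j\|+\|\partial_tw_j\|\le6N_j^3TM_{j-1}^2. \tag{17}$$

We claim that, for large $T$ and all $j\ge2$,

$$M_j\ge cT\,100^{j-2},\qquad k_j\le82^{j-2}k_2,\qquad 12N_j^3TM_{j-1}^2\le M_j^2. \tag{18}$$

This holds for $j=2$. Assume it for some $j$. Then the left side of (17) is at most $M_j^2/2$. Evaluating $g_j$ at a maximum point of $|\psi_j|$, and separately differentiating $g_j$, we find

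$$\|g_j\|\ge M_j^3,\qquad \|\partial_tg_j\|\le7k_jM_j^3 .$$

Equation (16) and Bernstein's inequality give

$$M_j^3\le k_{j+1}M_{j+1},\qquad \|\partial_t^2\psi_{j+1}\|\le(N_{j+1}^2+7k_j)\,k_{j+1}M_{j+1}. \tag{19}$$

Taylor's formula gives $\|\partial_tz\|\le2\|z\|/h+h\|\partial_t^2z\|/2$ for $0<h\le1/2$. Apply this to $z=\psi_{j+1}$ with $h=(N_{j+1}^2+7k_j)^{-1}$. The result is $k_{j+1}\le3N_{j+1}^2+14k_j+k_{j+1}/2$, so

$$k_{j+1}\le54N_j^2+28k_j\le82k_j .$$

If $cT\ge82k_2$, then $k_{j+1}\le M_j$, and (19) yields

$$M_{j+1}\ge M_j^2. \tag{20}$$

The first inequality of (18) at $j+1$ follows if $cT\ge100$. The third follows from

$$(M_{j+1}/M_j)^2\ge c^2T^2\,10^{4(j-2)}\ge12N_1^3\,27^jT,$$

which holds for all $j\ge2$ when $T$ is large. This proves (18), and (20) proves (i).

(ii) Here $w_j=0$, $\psi_2=a-2ia^3t/\theta$, and $\psi_{j+1}'=-2i|\psi_j|^2\psi_j$ for $j\ge2$. Since $\operatorname{Re}\psi_2=a$, we have $\operatorname{Im}\psi_3(T)\le-2a^3T$ for every $\theta$.

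The function $\psi_{j+1}$ is a polynomial in $t$ of degree at most $3^j/2$. Markov's inequality [10] states that $\|P'\|\le2(\deg P)^2\|P\|/T$ on $[0,T]$. It gives $M_{j+1}\ge4TM_j^3/9^j$. Thus $\nu_j=2\sqrt T\,M_j/3^{j+1/2}$ satisfies $\nu_{j+1}\ge\nu_j^3$. Finally, $\nu_3\ge4(a^2T)^{3/2}/3^{7/2}>1$ when $a^2T\ge6$. □

One parameter is therefore not enough, but (16) suggests how to use more of them. Return to $(a_1)$–$(a_3)$, fix $v=u_0$ and an integer $N\ge1$, and keep $y_1$ as in (2). Put $\sigma_j=\min\{1,j/N\}$ and

$$y_{j+1}=(1-\sigma_j)y_1+\sigma_j\big(y_j-F'(v)^{-1}F(y_j)\big),\qquad j\ge1. \tag{21}$$

Each step still costs one evaluation and one solve. If $f$ is homogeneous cubic and $v=0$, then (21) with $N=2$ is exactly (2) with $\theta=2$. We add the condition:

$(a_5)$ For each $\sigma\in[0,1]$, the equation $U_\sigma=y_1+\sigma K_vR_v(U_\sigma-v)$ has a solution on $[0,T]$, and $B=\sup_\sigma\|U_\sigma\|_T<\infty$.

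For the cubic Schrödinger equation in $H^1$ of the circle with $v=0$, the function $U_\sigma$ solves the same equation with the nonlinearity multiplied by $\sigma$. Conservation of mass and energy then gives $(a_5)$ for every $T$. The condition also holds for every $T$ in the scalar problem of Theorem 3(ii).

**Theorem 4.** *Under $(a_1)$–$(a_3)$ and $(a_5)$, iteration (21) converges to $u^*$ on $[0,T]$ for all sufficiently large $N$.*

**Proof.** We combine the standard continuation argument [11] with a weighted norm $|u|_\lambda=\sup_te^{-\lambda t}\|u(t)\|$. For large $\lambda$, the map $G(u)=K_vR_v(u-v)$ is $1/2$-Lipschitz in this norm on the set $\|u\|_T\le B+1$. It follows that $|U_\sigma-U_{\sigma'}|_\lambda\le C|\sigma-\sigma'|$.

Iteration (21) reads $y_{j+1}=y_1+\sigma_jG(y_j)$, and $y_1=U_0$. Put $d_j=|y_j-U_{\sigma_j}|_\lambda$. Then $d_1\le C/N$, and

$$d_{j+1}\le d_j/2+C(\sigma_{j+1}-\sigma_j)$$

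as long as $\|y_j\|_T\le B+1$. If $N\ge2Ce^{\lambda T}$, induction gives $d_j\le2C/N$ and $\|y_j\|_T\le B+1$ for all $j$. For $j\ge N$ we have $\sigma_j=1$, $U_1=u^*$ and $d_{j+1}\le d_j/2$. □

## 6. Computational efficiency

Theorem 1 bounds the number of Newton iterations independently of the spatial mesh. In the dissipative case we can also determine its growth with $T$.

**Theorem 5.** *Assume $(a_3)$ and $(a_4)$. Let $f$ be a polynomial of odd degree $p\ge3$ with negative leading coefficient, and let $\|u^*\|_T\le U$. Then Newton's method satisfies (5) with*

$$n_0\le C\big(1+T+\log(1+\|u_0\|_T)\big),$$

*where $C$ depends only on $f$ and $U$. Linear growth in $T$ cannot be avoided for $f(u)=u-u^3$.*

**Proof.** Put $\eta=1/(2p)$. If $0<w\le v\le(1+\eta)w$, then $pw-(p-1)v\ge w/2$. The leading part of $\ell_v(w)$ is a negative multiple of $v^{p-1}(pw-(p-1)v)$, so $\ell_v(w)<0$ for large $w$. Combining this and its mirror image with (7), we find $B\ge U+1$ and $c>0$ such that

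$$\operatorname{sign}(w)\,\ell_v(w)\le c|w|\qquad(|w|\ge B,\ |v|\le(1+\eta)|w|). \tag{22}$$

Choose $\Lambda\ge1$ so that $|f'(v)|\le\Lambda$ and $|R_v(d)|\le\Lambda\min\{|d|,d^2\}$ for $|v|\le2B$, $|d|\le3B$. Put $\lambda=\Lambda+6B\Lambda$, and choose $\alpha>0$ with $e^{\lambda\alpha}\le2$ and $e^{c\alpha}\le1+\eta$. Define

$$\tau_n=\alpha n-1-c^{-1}\log(1+\|u_0\|_T),\qquad b_n(t)=Be^{c(t-\tau_n)_+}.$$

We claim that, on $[0,T]$,

$$|u_n|\le b_n,\qquad |u_n-u^*|\le e^{\lambda(t-\tau_n)}\ \text{ for }t\le\tau_n. \tag{23}$$

This holds for $n=0$, since $\tau_0<0$. Assume it for $n$. For $t\le\tau_{n+1}$ we then have $|u_n|\le2B$ and $|u_n-u^*|\le3Be^{\lambda(t-\tau_n)}$. By (4),

$$|u_{n+1}-u^*|\le\frac{3B\Lambda}{\lambda-\Lambda}e^{\lambda(t-\tau_n)}\le e^{\lambda(t-\tau_{n+1})}\qquad(t\le\tau_{n+1}).$$

In particular, $|u_{n+1}|\le B$ for $0\le t\le\max\{0,\tau_{n+1}\}$. At later times $|u_n|\le(1+\eta)b_{n+1}$, so (22) and Lemma 1 give $|u_{n+1}|\le b_{n+1}$. This proves (23).

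Once $\tau_n\ge T$, the errors $e_n=\|u_n-u^*\|_T$ satisfy

$$e_n\le e^{-\lambda(\tau_n-T)},\qquad e_{n+1}\le\Lambda Te^{\Lambda T}e_n^2 .$$

So (5) holds as soon as $\tau_{n_0}\ge C(1+T)$, which gives the stated bound.

For sharpness take $f(u)=u-u^3$, $\varphi=0$ and $u_0\equiv1$, so that $u^*=0$. The Newton equation is $w'=(1-3v^2)w+2v^3$, and all iterates are nonnegative. Since $2v^3\ge3v^2-1$ for $v\ge0$, we have $w'\ge(3v^2-1)(1-w)$. If $v\ge0.9$ on $[\tau,T]$, then $1-w(t)\le e^{-1.4(t-\tau)}$ there, so $w\ge0.9$ on $[\tau+2,T]$. Thus $u_n(T)\ge0.9$ whenever $n\le T/2$. □

**Remark 1.** The efficiency index of [4] compares methods after convergence has begun, and it often favors $m\ge2$. Theorems 1 and 2 show that this ranking can be reversed globally. Consider the Fisher–KPP problem of Theorem 2(ii), with $T$ beyond the horizon. Take any discretization whose solution converges to $u^*$ and whose $n$th iterate converges to $u_n$ for each fixed $n$. For the multi-step method, the number of cycles after which the error stays below $1$ tends to infinity under refinement. For Newton's method, any fixed accuracy is reached in a number of iterations that remains bounded.

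**Remark 2.** Two cases of the table in Section 1 remain open. For odd degree and positive leading coefficient, the sign argument of Theorem 1(ii) does not survive the frozen steps. For odd degree and negative leading coefficient, including the Allen–Cahn equation, we do not know which members with $m\ge2$ are globally convergent.
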